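# When Do the Regions of the Positives Merge? Percolation Thresholds of the MLFP Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** MLFP enlarges the decision regions of rare positive examples by measuring distances to them with a matrix $M\preceq I$. We ask what false positive rate must be paid before these regions merge into an unbounded one, and whether the shape of $M$ can lower it. We treat the 1-nearest neighbor rule on homogeneous Poisson data, in fixed dimension $d\ge2$, as the rate of positives $\alpha$ tends to $0$. For matrices of bounded condition number, the critical rate converges to a positive constant, which we identify and which does not depend on the shape. Over all $0\prec M\preceq I$, the least rate is $(\ln(1/\alpha))^{-d(d-2)/(d^2-2d+2)}$, up to powers of $\ln\ln(1/\alpha)$. For $d\ge3$ it therefore tends to zero, and this order is reached by contracting exactly two directions.

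## 1 Introduction and Notations

We write $S_-$ and $S_+$ for the negative and the positive training examples. They are independent homogeneous Poisson processes on $\mathbb R^d$, $d\ge2$, with intensities $1$ and $\alpha/(1-\alpha)$, so that $\alpha$ is the rate of positives. This is the usual local model of a large sample in a zone where the classes overlap. For a query $x$, we set:

- $\rho(x)=\min_{p\in S_+}d_M(x,p)$, where $d_M(x,p)=\sqrt{(x-p)^TM(x-p)}$,
- $\nu(x)=\min_{p\in S_-}\|x-p\|$.

The algorithm MLFP (Viola et al., 2020) learns $M$ under the constraint $\lambda_{\max}(M)\le1$. Its predecessor (Viola et al., 2019) uses $M=\gamma^2I$. We call $M$ *feasible* if $0\prec M\preceq I$; in our model, a singular matrix would label every query positive. The 1-nearest neighbor rule predicts the positive label on

$$\mathcal C_M=\{x:\rho(x)\le\nu(x)\},\qquad\text{and}\qquad M'\preceq M\ \Longrightarrow\ \mathcal C_M\subset\mathcal C_{M'}.\tag{1}$$

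Multiplied by the volume of the unit ball, $\rho(x)^d$ and $\nu(x)^d$ are independent exponential variables with rates $\theta(M)$ and $1$. The false positive rate is thus

$$\mathrm{FP}(M)=\mathbb P[x\in\mathcal C_M]=\frac{\theta(M)}{1+\theta(M)},\qquad\text{where}\quad\theta(M)=\frac{\alpha}{(1-\alpha)\sqrt{\det M}}.$$

We say that $\mathcal C_M$ *percolates* if it contains an unbounded path. The expanded regions have then stopped being isolated patches around a few examples. We are interested in the following question:

*What is the smallest false positive rate at which $\mathcal C_M$ percolates, and can a full matrix do better than a scalar weight?*

The rate depends on $M$ only through $\det M$. Theorem 1 shows that, as $\alpha\to0$, the same is true of percolation as long as the condition number stays bounded. Theorem 2, our main result, shows that this fails for general feasible matrices when $d\ge3$, and it determines the optimal exponent. For instance, when $d=3$ the least rate is $(\ln(1/\alpha))^{-3/5+o(1)}$. The statements that quantify over $M$ hold simultaneously for all the matrices concerned, so they cover data-dependent ones. We do not claim that the MLFP objective selects the extremal matrices.

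For $M=I$, the model is Voronoi percolation (Bollobás and Riordan, 2006). For $d=2$ and $M=\gamma^2I$, it is the two-speed model of (Kira et al., 1998), who studied a sparse fast color competing with a dense slow one. See also (Ahlberg et al., 2018), and (Ghosh and Roy, 2022) for a computation of the threshold conditional on a transitivity hypothesis. We claim no novelty for this planar scalar case of Theorem 1. We know of no earlier result for $d\ge3$ in this regime, or on the optimization over $M$.

In the following, $B(x,t)$ is an open Euclidean ball. For a box $Z$, the concentric box three times as large is $3Z$. The letters $c,C$ denote positive constants that do not depend on $\alpha$.

## 2 Percolation Guarantees for Well-Conditioned Metrics

This section treats matrices that contract all directions by comparable factors. Two Boolean models then appear, one at the scale of the negatives and one at the scale of the positives.

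### 2.1 Boolean Model

We first recall the known facts that we use.

**Definition 1.** The *occupied set* of a Boolean model is the union of the closed balls of radius $t$ centered at a Poisson process of intensity $\lambda$. Its complement is the *vacant set*, and $u=\lambda t^d$ is its *parameter*.

**Proposition 1** (Meester and Roy, 1996; Duminil-Copin et al., 2020). *There are constants $u_o,u_v\in(0,\infty)$, depending only on $d$ and equal when $d=2$, with the following properties.*

- *If $u>u_o$, the occupied set almost surely has an unbounded component. If $u<u_o$, the probability that an occupied path joins $B(0,t)$ to $\partial B(0,Rt)$ decays exponentially in $R$.*
- *If $u<u_v$, the vacant set almost surely has exactly one unbounded component. If $u>u_v$, the same exponential decay holds for vacant paths.*

**Proposition 2.** *Tile the space by translates of a box. Suppose that each cell is bad with probability at most $p$, and that the range of dependence is a bounded number of cells.*

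1. *The bad cells can be coupled to lie inside an i.i.d. family of cells whose density tends to $0$ with $p$ (Liggett et al., 1997).*
2. *A given cell starts a chain of $n$ distinct, successively touching bad cells with probability at most $(Cp^c)^n$.*

The second item is the Peierls estimate. For small $p$, it excludes infinite bad chains. In a planar tiling, it also gives an infinite path of good cells, and a lengthwise good crossing of an $n\times w$ rectangle of cells with probability at least $1-ne^{-w}$.

We also use the Harris–FKG inequality for Poisson processes, and the Phragmén–Brouwer property (Wilder, 1949): a finite union of pairwise disjoint compact subsets of $\mathbb R^d$ separates two points only if one of these sets does.

### 2.2 Preliminary Results

Our first lemma converts a decrease of intensity into the removal of whole cubes.

**Lemma 1.** *Fix $0<\lambda<\lambda'$ and a tiling by congruent cubes. There is $p>0$ such that a Poisson process of intensity $\lambda'$, in which each cube is emptied independently with probability $p$, can be coupled to contain a Poisson process of intensity $\lambda$.*

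*Proof.* Let $N,N'$ be the two Poisson counts in a cube. Their likelihood ratio is monotone, so $\mathbb P[N\ge j]/\mathbb P[N'\ge j]$ is nonincreasing in $j$. Call $1-p$ its value at $j=1$. Then $\mathbb P[N\ge j]\le(1-p)\mathbb P[N'\ge j]$ for all $j\ge1$. We couple the counts accordingly, and use one sequence of uniform points in each cube. ∎

We now show that a supercritical vacant set can be steered inside any domain. The argument adapts the sprinkling of (Grimmett and Marstrand, 1990), in the seedless form of (Duminil-Copin et al., 2021).

**Lemma 2.** *Consider the Boolean model of radius $1$ and intensity $u<u_v$. Let $D_0,D_1$ be disjoint open balls in a connected open set $U$. The probability that a vacant path in $RU$ joins $RD_0$ to $RD_1$ tends to $1$ as $R\to\infty$.*

*Proof.* For a set $\Gamma$ and a compact $F\subset U$, let $\Gamma^F$ be the union of $\Gamma$ and of the vacant paths in $RF$ that start on $\Gamma$. For $z,z'\in U$, write $z\to z'$ if every neighborhood $D$ of $z'$ admits a neighborhood $E$ of $z$ and a compact $F\subset U$ such that

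$$\forall u<u_v,\qquad\lim_{n\to\infty}\ \liminf_{R\to\infty}\ \inf_\Gamma\ \mathbb P_u[\Gamma^F\cap RD\ne\emptyset]=1.$$

Here $\Gamma$ ranges over the compact connected sets of diameter at least $n$ that meet $RE$. Below, $o(1)$ refers to this iterated limit. It suffices to prove $z\to z'$ for the centers of $D_0$ and $D_1$, and to take for $\Gamma$ a ball of radius $n$ around $Rz$. As $U$ is connected, this follows from the next two steps.

**Step 1: if $t=\|z-z'\|>0$ and $\overline B(z,t)\subset U$, then $z\to z'$.**

Take for $F$ a slightly larger ball, take $E$ small, and fix $y\in\Gamma\cap RE$. Each of the following events has probability $1-o(1)$, and together they give the claim.

- *The set $\Gamma\cap B(y,n)$ meets the unbounded vacant component.* It contains $\lfloor\sqrt n/2\rfloor$ points at mutual distances at least $\sqrt n$. Each belongs to that component with the same positive probability. The covariances vanish at large distance by mixing, so Chebyshev's inequality applies.
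- *A vacant path in $\overline B(y,Rt)$ joins $B(y,n)$ to $RD$.* The set $RD$ contains a cap of fixed angle of $\partial B(y,Rt)$, and a bounded number $N$ of rotated copies of this cap cover the sphere. By rotation invariance and FKG, the $N$-th power of the probability of missing the cap is at most the probability of not reaching the sphere, which is $o(1)$.
- *Any two vacant points of $B(y,n)$ whose components reach $\partial B(y,Rt)$ are joined by a vacant path in $B(y,Rt)$.* For fixed $n$, the vacant part of $B(y,n)$ has finitely many components. By uniqueness of the unbounded component, this probability tends to $1$ with $R$.

**Step 2: if $z\to z'$ and $z'\to z''$, then $z\to z''$.**

Given an open neighborhood $D$ of $z''$, choose a ball $D_2\ni z''$ with closure in $D$. The relation $z'\to z''$ with target $D_2$ provides $(E_2,F_2)$. The relation $z\to z'$ with target $E_2$ provides $(E,F_1)$. Let $F\subset U$ be a compact neighborhood of $F_1\cup F_2$, and fix $u<u'<u''<u_v$.

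At intensity $u'$, let $G=\Gamma^{F_1}$, and let $W$ be the union of the closed unit lattice cubes at distance less than $2$ from $G$. The set $W$ is compact and connected, it contains $\Gamma$, and it meets $RE_2$ with probability $1-o(1)$. The event $\{W=w\}$ depends only on the Poisson points in $w$, since these determine the vacant set within distance $1$ of $G$.

Fix a possible value $w$ that meets $RE_2$, and let $w^+$ be the union of the cubes at distance less than $2$ from $w$. If $w^+$ meets $RD_2$, then $G$ already meets $RD$ for large $R$. Otherwise, let $\mathcal Q(w)$ be the set of cubes of $w^+$ joined to $RD_2$ by a vacant path in $RF_2\setminus\operatorname{int}w^+$. This set is independent of the points in $w$.

An additional Poisson process of intensity $u''-u'$ covers all the cubes of $\mathcal Q(w)$ with probability at least $c^{|\mathcal Q(w)|}$. In that case, it cuts every vacant path in $RF_2$ from $w$ to $RD_2$ at its last visit to $w^+$. Hence, for each fixed $j$,

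$$\mathbb P_{u'}\big[|\mathcal Q(w)|\le j\ \big|\ W=w\big]\le c^{-j}\,\mathbb P_{u''}\big[w^{F_2}\cap RD_2=\emptyset\big]=o(1).$$

Now empty each unit cube with the probability $p$ given by Lemma 1 for $u<u'$. Every cube of $\mathcal Q(W)$ is at bounded distance from $G$. Emptying a bounded neighborhood of one of them therefore connects $G$ to $RD$ inside $RF$. When $|\mathcal Q(W)|>j$, at least $cj$ of these neighborhoods are disjoint, so one of them is emptied with probability at least $1-e^{-c'j}$. By Lemma 1, the connection persists at intensity $u$. We conclude by letting $j\to\infty$. ∎

### 2.3 Percolation Threshold

We can now locate the transition.

**Theorem 1.** *Fix $d\ge2$, $K\ge1$ and $\eta\in(0,1)$. For $\alpha$ small enough, the following holds almost surely for all feasible $M$ with $\lambda_{\max}(M)\le K\lambda_{\min}(M)$:*

- *if $\theta(M)\le(1-\eta)\,u_o/u_v$, then $\mathcal C_M$ does not percolate;*
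- *if $\theta(M)\ge(1+\eta)\,u_o/u_v$, then $\mathcal C_M$ percolates.*

*The critical false positive rate of these matrices thus tends to $u_o/(u_o+u_v)$, which is $1/2$ when $d=2$.*

*Proof.* The matrices of determinant $1$ and condition number at most $K$ form a compact set. Using a finite net and (1), it suffices to treat $M=\gamma^2M_0$ for one such $M_0$ and one fixed value $\theta(M)=\theta\ne u_o/u_v$. Note that $\gamma\to0$ as $\alpha\to0$.

Multiply all coordinates by $\gamma$. The positives now have intensity $\theta$, and $\rho$ is the $d_{M_0}$-distance to them. Thus $\{\rho\le s\}$ is a linear image of an occupied set of parameter $\theta s^d$. Let $\mathcal V_s$ be the set of points at distance more than $\gamma s$ from the negatives. It is a vacant set of parameter $s^d$, and

$$\{\rho\le s\}\cap\mathcal V_s\ \subset\ \mathcal C_M\ \subset\ \{\rho\le s\}\cup\mathcal V_s.\tag{2}$$

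We tile the space by cubes of a small fixed side $\delta$, and we set $\tau=dK\delta$.

**Case 1: $\theta<u_o/u_v$.**

Choose $s<s'$ and $\theta'>\theta$ with $s^d>u_v$ and $\theta's'^d<u_o$, and then $\delta$ with $2\tau<s'-s$. Call a cube $Z$ bad if a path in $\mathcal V_s$ joins it to $\partial(3Z)$. This event depends only on nearby negatives, and its probability tends to $0$ by Proposition 1.

By (2), an unbounded path of $\mathcal C_M$ satisfies $\rho\le s'$ in every good cube that it visits. By Proposition 2, we can construct a Poisson process of intensity $\theta'-\theta$, independent of $S_+$, that has a point in every bad cube. The path then stays within $d_{M_0}$-distance $s'$ of a Poisson process of intensity $\theta'$. This has probability $0$, since $\theta's'^d<u_o$.

**Case 2: $\theta>u_o/u_v$.**

Choose $s'<s$ and $\theta'<\theta$ with $s^d<u_v$ and $\theta's'^d>u_o$. Choose $0<s_0<s$ with $s_0^d<u_o$, and then $\delta$ with $\tau\le s_0$ and $2\tau<s-s'$. Set $h=\delta/4$. Call the cube of center $z$ good if:

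- (a) every component of $\mathbb R^d\setminus\mathcal V_{s_0}$ that meets $\overline B(z,3h)$ has diameter less than $h$;
- (b) for every other center $z'$ with $d_{M_0}(z,z')\le s+s'$, a path in $\mathcal V_s$ joins $B(z,h)$ to $B(z',h)$ and stays at $d_{M_0}$-distance less than $s-\tau$ from $\{z,z'\}$.

The domain in (b) is connected, because $2(s-\tau)>s+s'$. By Proposition 1 and Lemma 2, a cube is good with probability tending to $1$. This event depends only on the negatives in a bounded number of cubes.

Call *hub* of a good cube the set of points of $B(z,h)$ that lie on a path in $\mathcal V_{s_0}$ of diameter at least $h$. No component in (a) separates two hub points, since both are joined, off this component, to the exterior of its convex hull. The sphere $\partial B(z,3h)$, together with the components that meet it, misses $B(z,2h)$ and does not separate them either. By the Phragmén–Brouwer property, hub points are mutually connected in $\mathcal V_{s_0}\cap B(z,3h)$. If the cube contains a positive, this set lies in $\mathcal C_M$, because $\rho\le\tau\le s_0$ on it.

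Suppose that two distinct good cubes contain positives at $d_{M_0}$-distance at most $2s'$. The path given by (b) has diameter at least $h$ and satisfies $\rho\le s$. By (2), it joins the two hubs inside $\mathcal C_M$.

Finally, Proposition 2 and Lemma 1 show that the positives lying in good cubes can be coupled to contain a Poisson process of intensity $\theta'$. As $\theta's'^d>u_o$, they contain an infinite chain with steps at most $2s'$. The corresponding hubs yield an unbounded path in $\mathcal C_M$. ∎

## 3 Percolation Guarantees for Arbitrary Metrics

We now remove the bound on the condition number. In this section, constants depend only on $d$, limits are taken as $\alpha\to0$, and all estimates are uniform in $M$. We set

$$L=\ln\frac1\alpha,\qquad q=d^2-2d+2,\qquad\beta=\frac{d(d-2)}q.$$

To a number $\Lambda\ge1$ we associate $\ell=\Lambda^{d/q}$ and $r=\Lambda^{(d-2)/q}$. They satisfy

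$$1\le r\le\ell\le\Lambda,\qquad\ell^{d-2}=r^d=\Lambda^\beta,\qquad\ell\,r^{d-1}=\Lambda.\tag{3}$$

These relations describe the mechanism. When two directions are contracted, each positive owns most of a very large two-dimensional sheet. For $\theta(M)\approx\Lambda^{-\beta}$, neighboring sheets are at distance $\ell$, and $\rho\approx r$ between them. Joining them requires a tube free of negatives, of volume $\ell r^{d-1}=\Lambda$. The sheets are large enough for such a tube to occur somewhere when $\Lambda\le cL$.

### 3.1 Upper Bound

**Lemma 3.** *Let $d\ge3$ and $M=\operatorname{diag}(1,\dots,1,\varepsilon^2,\varepsilon^2)$, with $\varepsilon$ chosen so that $\theta(M)=L^{-\beta}(\ln L)^2$. For $\alpha$ small enough, $\mathcal C_M$ percolates almost surely.*

*Proof.* We have $\varepsilon=e^{-L/2+o(L)}$. Write $x=(y,z)\in\mathbb R^{d-2}\times\mathbb R^2$. Fix small constants $c_1,s>0$, and set $\Lambda=c_1L$ and $n=\lfloor s/(4\varepsilon)\rfloor$. For $(i,j)\in\mathbb Z^2$, consider the cell

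$$Z_{ij}=[i\ell,(i+1)\ell)\times[0,\ell)^{d-3}\times[0,n)\times[jn,(j+1)n).$$

By (3), it contains on average at least $c(\ln L)^2$ positives. If it contains any, select one and call $y_{ij}$ its first component. We have $\rho<s$ on the sheet $\{y_{ij}\}\times[0,n]\times[(j-1)n,(j+2)n]$.

Call a unit lattice square $P\subset\mathbb R^2$ *open* for $Z_{ij}$ if no negative is within distance $s$ of $\{y_{ij}\}\times P$. The open squares of the sheet lie in $\mathcal C_M$. A square fails to be open with probability at most $(2s)^{d-2}(1+2s)^2$. Since $d\ge3$, we can take $s$ so small that Proposition 2 applies to the squares that are open for two given cells at once.

For $(i',j')\in\{(i+1,j),(i,j+1)\}$, call the edge from $(i,j)$ to $(i',j')$ good if:

- (a) both cells contain a positive, and $\rho\le dr$ on the closure of $3Z_{ij}$;
- (b) for each of the two cells, its open squares cross its own $n\times n$ square along axis $d-1$;
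- (c) the rectangle $[0,n]\times[jn,(j+2)n]$ is crossed along axis $d$ by squares open for both cells, and one square of this crossing has a center $z$ such that no negative is within distance $dr$ of the segment $[y_{ij},y_{i'j'}]\times\{z\}$.

On a good edge, this segment lies in $\mathcal C_M$. In each of the two sheets, the crossing in (c) meets every crossing in (b). An infinite path of good edges therefore gives an unbounded path in $\mathcal C_M$.

The box $3Z_{ij}$ is covered by $L^{O(1)}$ boxes of sides $r,\dots,r,r/\varepsilon,r/\varepsilon$. Each has $d_M$-diameter at most $dr$ and contains on average $\theta(M)r^d\ge c(\ln L)^2$ positives. Hence (a) fails with probability at most $e^{-c(\ln L)^2}$. We now condition on positives satisfying (a). Then (b) fails with probability at most $2ne^{-n}$.

For (c), cut the rectangle lengthwise into strips of width $w=\lceil\varepsilon^{-1/4}\rceil$. Each strip is crossed with probability at least $1/2$. Hence some fixed square at its end starts a crossing with probability at least $1/(2w)$. The tube attached to this square is free of negatives with probability at least

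$$e^{-C\ell r^{d-1}}=e^{-Cc_1L}\ge\varepsilon^{1/4},$$

provided $c_1$ is small. Both events are decreasing in $S_-$, so by FKG the strip succeeds with probability at least $c\varepsilon^{1/2}$. Keeping every second strip gives $c\varepsilon^{-3/4}$ independent trials. Thus (c) fails with probability at most $\exp(-c\varepsilon^{-1/4})$.

An edge is therefore bad with probability at most $e^{-c(\ln L)^2}$, and the range of dependence between edges is $O(r)=o(L)$. We conclude by applying Proposition 2 to blocks of $L\times L$ sites, a block being good when all its incident edges are good. ∎

### 3.2 Preliminary Results for the Lower Bound

Fix a feasible $M$ with $\theta(M)\le\theta_0$, where $\theta_0=2L^{-\beta}(\ln L)^{-7d}$. After a rotation, $M=\operatorname{diag}(a_1^2,\dots,a_d^2)$ with $1\ge a_1\ge\dots\ge a_d>0$. Our goal is to exclude percolation, so by (1) we may decrease $a_d$ until $\theta(M)=\theta_0$. Then $\prod_ia_i=e^{-L+o(L)}$ and $a_d\le e^{-L/(2d)}$. We set

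$$\sigma=\frac1{a_1\cdots a_{d-1}},\qquad\Lambda=\min(L,\sigma),\qquad f_i=\max\big(1,(a_i\Lambda)^{d/q}\big).$$

We have $f_d=1$ and

$$a_i\ell\le f_i\le\ell,\qquad\prod_if_i\le\Lambda^\beta.\tag{4}$$

Indeed, if $a_{d-1}\Lambda\le1$, the product is at most $\ell^{d-2}$. Otherwise it equals $(\Lambda^{d-1}/\sigma)^{d/q}$, and $\sigma\ge\Lambda$.

Let $k=\lceil\ln L\rceil$, $\kappa=3k$ and $\Omega_j=\{x:\max_ia_i|x_i|\le jL^4\}$. To obtain a finite range of dependence, we work with

$$\bar\rho=\min(\rho,\kappa r),\qquad\bar{\mathcal C}=\{\bar\rho\le\nu\}\supset\mathcal C_M.$$

The constraint $M\preceq I$ makes $\bar\rho$ a $1$-Lipschitz function.

**Definition 2.** A vector $b\in[L^{-3d},L^3]^d$ is *admissible* if $\prod_ib_i\le(4\kappa^5)^dL^\beta$. It defines the norm $\|x\|_b=\max_ia_i|x_i|/b_i$. We denote by $\mathcal E$ the event that, for all $x\in\Omega_4$ and all admissible $b$, fewer than $k$ positives lie within $b$-distance $\kappa$ of $x$.

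**Lemma 4.** *We have $\mathbb P[\mathcal E]\to1$. On $\mathcal E$, let $b$ be admissible and consider a path in $\Omega_4$ whose endpoints are at $b$-distance at least $\kappa$. It has a subpath whose endpoints are at $b$-distance at least $1$ and which stays at $b$-distance at least $1$ from $S_+$. In particular, $\rho\ge\min_ib_i$ on this subpath.*

*Proof.* A ball of Definition 2 contains on average $\theta_0(2\kappa)^d\prod_ib_i=o(1)$ positives. Rounding its sides to powers of two and its center to a grid, we can enclose it in one of $L^{O(1)}$ fixed boxes, each with mean count at most $1$. Hence $\mathbb P[\mathcal E^c]\le L^{O(1)}/k!\to0$.

Let $x$ be the starting point of the path. On $\mathcal E$, one of the $k$ shells $\{3j<\|\cdot-x\|_b<3j+3\}$, $0\le j<k$, contains no positive. We take a subpath that crosses the middle third of this shell. ∎

The next lemma controls how far a path can travel in each direction. The *cost* of a rectifiable path is $\int\bar\rho^{\,d-1}$, taken with respect to Euclidean length.

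**Lemma 5.** *On $\mathcal E$, every rectifiable path in $\Omega_4$ whose endpoints are at $f$-distance at least $\kappa$ has cost at least $\Lambda/4$.*

*Proof.* Say that a path *moves by $h$ along axis $i$* if its endpoints satisfy $a_i|x_i-x_i'|\ge h$. Its length is then at least $h/a_i\ge h$. For $h'\le h$, it splits into at least $h/(2h')$ pieces that move by $h'$. We must bound the cost of moving by $\kappa f_i$ along axis $i$.

First apply Lemma 4 with $b=(r,\dots,r)$. It shows that moving by $\kappa r$ along any axis costs at least $r^d$. Therefore,

$$\text{for }D\ge r,\text{ moving by }\kappa D\text{ along any axis costs at least }Dr^{d-1}/2.\tag{5}$$

**Case 1: $i<d$.**

Choose $t\in[0,1]$ with $\max(a_i,1/\Lambda)=\Lambda^{t-1}$, so that $f_i=\ell^t$. Set $D=r^t\ell^{1-t}\ge r$. Take $b_i=b_d=r^t$, and $b_j=\kappa D$ for the other indices. By (3), $\prod_jb_j=\kappa^{d-2}\Lambda^\beta$, so $b$ is admissible.

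By Lemma 4, a path that moves by $\kappa r^t$ along axis $i$ has a subpath of one of two kinds. Either the subpath moves by $\kappa D$ along some axis, and (5) applies. Or it moves by $r^t$ along axis $i$ or $d$, with $\bar\rho\ge r^t$ on it. Since $a_d\le a_i$, its cost is then at least

$$r^{td}/a_i\ \ge\ r^{td}\Lambda^{1-t}\ =\ Dr^{d-1}.$$

Moving by $\kappa\ell^t$ along axis $i$ thus costs at least

$$\frac{\ell^t}{2r^t}\cdot\frac{Dr^{d-1}}2=\frac\Lambda4.$$

**Case 2: $i=d$.**

Apply Lemma 4 with $b=(\kappa f_1,\dots,\kappa f_{d-1},1)$, which is admissible by (4). Either the subpath falls under Case 1, or it moves by $1$ along axis $d$ with $\bar\rho\ge1$ on it. In the latter situation, it costs at least $1/a_d\ge\Lambda$. ∎

We now turn cost into an absence of negatives. Tile the space by cubes of a large constant side, and call *hole* a connected family of cubes without negatives. At most $C^n$ connected families of $n$ cubes contain a given cube. If the side is large enough, a given cube therefore belongs to a hole of at least $n$ cubes with probability at most $e^{-n}$.

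**Lemma 6.** *There is $c_0>0$ such that, on $\mathcal E$, every path in $\bar{\mathcal C}\cap\Omega_4$ whose endpoints are at $f$-distance at least $\kappa^6$ meets a hole of at least $c_0\kappa^4\Lambda$ cubes.*

*Proof.* Lemma 4 with $b=\kappa^5f$ gives a subpath $\Gamma$ on which $\bar\rho\ge\kappa$, with endpoints at $f$-distance at least $\kappa^5$. For $x\in\Gamma$, the ball $B(x,\bar\rho(x))$ contains no negative. The cubes that meet the balls $B(x,\bar\rho(x)/2)$, $x\in\Gamma$, therefore form a hole. Let $N$ be its size.

Among these smaller balls, take a shortest chain of successively intersecting ones whose first and last centers are the endpoints of $\Gamma$. Call $x_j$ the centers. Nonconsecutive balls of the chain are disjoint, so $\sum_j\bar\rho(x_j)^d\le CN$. As $\bar\rho$ is $1$-Lipschitz, the polygonal line through the $x_j$ has cost at most $C\sum_j\bar\rho(x_j)^d$.

This line lies in the convex set $\Omega_4$, and it splits into $\kappa^4$ pieces to which Lemma 5 applies. Hence $\kappa^4\Lambda/4\le CN$. ∎

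### 3.3 Lower Bound

When $\sigma$ is large, the holes required by Lemma 6 do not occur. When $\sigma$ is small, they do occur, but the positives own thin needles, which are cut by walls of negatives. A similar competition governs percolation with columnar disorder (Campanino and Klein, 1991).

**Lemma 7.** *The probability that a path in $\bar{\mathcal C}$ joins $\Omega_1$ to $\partial\Omega_3$ tends to $0$.*

*Proof.* We condition on a configuration of positives in $\mathcal E$, and we stop the path when it first reaches $\partial\Omega_3$. Note that $\Omega_4$ meets $e^{L+o(L)}$ cubes.

**Case 1: $c_0\kappa^4\Lambda\ge2L$.**

The endpoints of the path are at $f$-distance at least $2L^3\ge\kappa^6$. By Lemma 6, the set $\Omega_4$ meets a hole of at least $2L$ cubes. This has probability at most $e^{-L+o(L)}$.

**Case 2: $c_0\kappa^4\Lambda<2L$.**

Here $\Lambda=\sigma$ and $\kappa^3\sigma=o(L)$. Set $\delta=L^{-3d}$ and $H=\exp(C_1\kappa^3\sigma)=e^{o(L)}$, where $C_1$ is chosen below. Tile the space by cells whose Euclidean sides are $\kappa^6f_i/a_i$ for $i<d$, and $H$ along axis $d$, which we call vertical. By (4), all these sides exceed $\kappa r$.

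A cell $Z$ is *regular* if $3Z\subset\Omega_4$ and $\rho\ge\delta/2$ on $3Z$. It is *crossed* if a path in $\bar{\mathcal C}$ joins $Z$ to $\partial(3Z)$. Given the positives, the crossing events have a bounded range of dependence.

*Probability of a wall.* Let $\Sigma$ be a horizontal section of $3Z$, with $Z$ regular. We claim that

$$\mathbb P[\Sigma\cap\bar{\mathcal C}=\emptyset]\ge\exp(-C_2\kappa^3\sigma),\tag{6}$$

where $C_2$ does not depend on $C_1$.

By $\mathcal E$ with $b=4\kappa^5f$, fewer than $k$ positives are within $d_M$-distance $\kappa$ of $\Sigma$. Take such a positive $p$, and one of the $O(\kappa)$ values $h=2^j\delta/2\le\kappa$ with $j\ge0$. The set

$$\{x\in\Sigma:\ h\le\rho(x)=d_M(x,p)\le2h\}$$

lies in a horizontal box of sides $4h/a_i$. Since $a_i\le1$, it is covered by $C\sigma$ Euclidean balls of radius $h/3$. It misses $\bar{\mathcal C}$ as soon as each of these balls contains a negative. Altogether there are at most $C\kappa^2\sigma$ balls, and each contains a negative with probability at least $c\delta^d\ge e^{-C\kappa}$.

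On the rest of $\Sigma$ we have $\bar\rho\ge\kappa$. This part is covered by $L^{O(1)}$ balls of radius $\kappa/3$, which all contain a negative with probability at least $1-L^{O(1)}e^{-c\kappa^d}\ge1/2$. The FKG inequality gives (6).

*Probability of crossing a regular cell.* If a crossing first reaches $\partial(3Z)$ on a lateral face, then $3Z$ meets a hole of at least $c_0\kappa^4\sigma$ cubes, by Lemma 6. This has probability at most

$$H\,L^{O(1)}e^{-c_0\kappa^4\sigma}\to0.$$

Otherwise, the crossing meets every horizontal section of the top third, or of the bottom third, of $3Z$. Sections spaced $3\kappa r$ apart are independent. With $C_1=C_2+1$, inequality (6) bounds the probability of this event by

$$2\exp\big(-\lfloor H/(3\kappa r)\rfloor\,e^{-C_2\kappa^3\sigma}\big)\to0.$$

A regular cell is thus crossed with probability at most some $p_0=o(1)$.

*Conclusion.* Apply Lemma 4 to the path from $\Omega_1$ to $\partial\Omega_3$, with $b=(L^3,\dots,L^3,\delta)$. Each box $3Z$ has $b$-diameter at most

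$$3\max\big(\kappa^6/L^2,\ a_dH/\delta\big)\le1/L.$$

Every cell met by the resulting subpath is therefore regular and crossed, and these cells contain a chain of at least $L$ distinct touching cells. By Proposition 2, such a chain exists in $\Omega_4$ with probability at most $e^{2L}(Cp_0^c)^L\to0$. ∎

Putting the two bounds together gives our main result.

**Theorem 2.** *Fix $d\ge2$, and let $L=\ln(1/\alpha)$ and $\beta=d(d-2)/(d^2-2d+2)$. For $\alpha$ small enough, almost surely,*

$$\frac{L^{-\beta}}{(\ln L)^{7d}}\ \le\ \inf\big\{\mathrm{FP}(M):\ 0\prec M\preceq I,\ \mathcal C_M\text{ percolates}\big\}\ \le\ L^{-\beta}(\ln L)^2.$$

*For $d\ge3$, the upper bound is achieved by a matrix $\operatorname{diag}(1,\dots,1,\varepsilon^2,\varepsilon^2)$.*

*Proof.* Since $\mathrm{FP}(M)\le\theta(M)$, the upper bound follows from Lemma 3 when $d\ge3$. When $d=2$, we have $\beta=0$ and it follows from Theorem 1.

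For the lower bound, first fix a feasible $M$ with $\theta(M)\le\theta_0$, and use the notations of Section 3.2. The event of Lemma 7 depends only on the examples in $\Omega_4$. Tile the space by translates of $\Omega_1$, and call a tile bad when the translated event occurs. An unbounded path in $\mathcal C_M\subset\bar{\mathcal C}$ would produce an infinite chain of bad tiles. By Lemma 7 and Proposition 2, this has probability $0$ once $\alpha$ is below a threshold that depends only on $d$.

Almost surely, this conclusion holds for all such $M$ with rational entries. Any feasible $M$ with $\mathrm{FP}(M)\le L^{-\beta}(\ln L)^{-7d}$ satisfies $\theta(M)<\theta_0$. There is then a rational matrix $0\prec M'\preceq M$ with $\theta(M')\le\theta_0$. By (1), $\mathcal C_M\subset\mathcal C_{M'}$ does not percolate. ∎
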